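\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Kb}{\overline{K}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\sign}{sign}

\title{Univariate Representations of Least Degree for\\ Polynomial Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

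\begin{document}
\maketitle

\begin{abstract}
Hieu, Iusem, Schm\"olling and Takeda showed that the solutions of a polynomial complementarity problem of degree $d$ in $n$ variables are parametrized by the real roots of a univariate polynomial of degree at most $2^n(d+1)^n$, provided that an associated complex variety is finite. Working over the field of coefficients, we lower this bound to $2(d+1)^n-1$, which is attained for all $n\ge1$ and $d\ge2$. We also remove the hypothesis: for every problem, a representation of degree smaller than $2^n(d+1)^n$ describes one point of each connected component of the solution set. When the solution set is finite, we determine the least degree exactly and, for integer data, compute a representation of that degree in time polynomial in $(d+1)^n$ and the bit size. Finally, we prove that $2^n(d+1)^n$ is the least degree that can be achieved by a single formula depending rationally on the data.
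\end{abstract}

\noindent\textbf{Keywords} polynomial complementarity problem $\cdot$ univariate representation $\cdot$ squared slack variable $\cdot$ Galois conjugates $\cdot$ polar curve $\cdot$ Hermite matrix

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C33 $\cdot$ 13P15 $\cdot$ 14P10 $\cdot$ 68W30

\section{Introduction}

A polynomial mapping $f=(f_1,\dots,f_n):\R^n\to\R^n$ of degree at most $d$ defines the polynomial complementarity problem (PCP) \cite{gowda}
\[
x\ge0,\quad f(x)\ge0,\quad \langle x\mid f(x)\rangle=0,
\]
whose solution set is written $\Sol(f)$. Linear and tensor complementarity problems are special cases. The solution set is finite for generic data \cite{hieu19,pham}, and sufficient conditions for finiteness are given in \cite{sharma}.

Hieu, Iusem, Schm\"olling and Takeda \cite{hist} proposed describing this set without inequalities, in the form
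\begin{equation}\label{eq:intro}
\Sol(f)=\big\{(v_1(t),\dots,v_n(t)) : w(t)=0,\ t\in\R\big\},
\end{equation}
where $w,v_1,\dots,v_n$ are univariate polynomials. They call $f$ a $\D_0$ mapping if $x_1f_1,\dots,x_nf_n$ have finitely many common complex zeros. For such $f$, their main theorem uses $2n$ squared slack variables to obtain \eqref{eq:intro} with $\deg w\le 2^n(d+1)^n$ \cite[Theorem 4.2 and Proposition 4.2]{hist}. Their polynomials have rational coefficients whenever $f$ does. This property is essential, since with arbitrary real coefficients one could simply interpolate the solutions. We therefore work over a field $K\subseteq\R$ containing the coefficients of $f$, the main case being $K=\Q$.

The rational univariate representation of Rouillier \cite{rouillier}, for which \cite{corniquel,demin} give recent algorithms, describes all complex zeros of $x_1f_1,\dots,x_nf_n$ in degree at most $(d+1)^n$. It does not give \eqref{eq:intro}, because some of its real points may violate the inequalities. The sampling algorithms of real algebraic geometry \cite{bpr,rrs} need no finiteness hypothesis, but they also leave the feasible roots to be selected by sign conditions. Eliminating inequalities with one additional variable goes back to Motzkin \cite{motzkin} and was refined by Pecker \cite{pecker}. We know of no earlier improvement of the degree bound of \cite{hist} for \eqref{eq:intro}.

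This paper improves both the bound and the hypothesis. Theorem~\ref{thm:exact} gives the least degree of a representation of any finite set of real algebraic points. From it we derive our main result, Theorem~\ref{thm:main}. For $\D_0$ problems one can take
\[
\deg w\le 2(d+1)^n-1,
\]
and this is optimal over $\Q$ for every $n\ge1$ and $d\ge2$. For an arbitrary $f$, there is a representation of one point from each connected component of $\Sol(f)$, of degree at most
\begin{equation}\label{eq:Delta}
\Delta(n,d):=1+\frac{2d}{2d-1}\big((2d+1)^n-2^n\big)\ <\ 2^n(d+1)^n.
\end{equation}
In particular, \eqref{eq:intro} holds with this bound whenever $\Sol(f)$ is finite, which is also a necessary condition. The two cases do need different bounds: for $d\ge4$, a finite solution set can require a degree exponentially larger than $(d+1)^n$ (Proposition~\ref{prop:gap}).

We also give a deterministic algorithm that attains the least degree (Theorem~\ref{thm:alg}), and we explain the origin of the factor $2^n$ in \cite{hist}. A single formula that is rational in the coefficients of $f$ needs degree $2^n(d+1)^n$. For $d\ge2$, any finite collection of such formulas needs degree $(2d+1)^n$ (Theorem~\ref{thm:uniform}).

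Section~\ref{sec:pre} fixes notation and lists the classical results that we use. Section~\ref{sec:slack} treats finite sets, and Section~\ref{sec:main} proves the main theorem. The algorithm is in Section~\ref{sec:alg}, and rational formulas are studied in Section~\ref{sec:uniform}.

\section{Preliminaries}\label{sec:pre}

\subsection{Complementarity Problems and Univariate Representations}

Throughout, $n,d\ge1$ and $[n]=\{1,\dots,n\}$. The \emph{support} of a vector $\alpha$ is $\{i:\alpha_i\neq0\}$. Complex and real zero sets are denoted by $V_\C$ and $V_\R$. With $\I[f]=\langle x_1f_1,\dots,x_nf_n\rangle$, we have
\[
\Sol(f)=\{\alpha\in V_\R(\I[f]):\alpha\ge0,\ f(\alpha)\ge0\},
\]
and $f$ is $\D_0$ when $V_\C(\I[f])$ is finite.

Let $K$ be a subfield of $\R$, let $\Kb$ be its algebraic closure in $\C$, and let $\G=\operatorname{Gal}(\Kb/K)$. This group contains complex conjugation. An orbit of $\G$ in $\Kb^n$ is called a \emph{class}. The class of $\alpha$ has $[K(\alpha):K]$ elements. A finite complex zero set of polynomials in $K[x]$ is a union of classes. For $S\subset\Kb^n$, we write $\widehat S$ for the union of the classes that meet $S$.

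\begin{definition}
A \emph{univariate representation} of $S\subset\R^n$ over $K$ is a list $[w,v_1,\dots,v_n]$ in $K[t]$, with $w\ne0$ and $\deg v_i<\deg w$, such that $v=(v_1,\dots,v_n)$ maps the set of real roots of $w$ onto $S$. Its \emph{degree} is $\deg w$. The least such degree is denoted by $\mu_K(S)$, and $\mu_K(f):=\mu_K(\Sol(f))$.
\end{definition}

The empty set is represented by $w=1$, $v=0$. A set that has a representation is a finite subset of $(\Kb\cap\R)^n$.

\subsection{Tools from Algebraic Geometry and Computer Algebra}

We use the basic properties of semi-algebraic sets freely \cite{bpr}. In particular, such a set has finitely many connected components, and it lies in a proper algebraic subset if its interior is empty. We also need four classical results.

\begin{itemize}
\item[(B)] \emph{B\'ezout's theorem and inequality} \cite{fulton,heintz}. For polynomials of degrees at most $e_1,\dots,e_m$, with $e_i\ge1$, the degrees of the irreducible components of their complex zero set add up to at most $e_1\cdots e_m$. A polynomial of degree at most $e$ that does not vanish identically on an irreducible curve $C$ has at most $e\deg C$ zeros on $C$. A general system of $k$ equations of degree $d$ has exactly $d^k$ solutions in $\C^k$.

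\item[(H)] \emph{Hermite's theorem} \cite[Section 4.3]{bpr}. Let $r$ be a monic polynomial over a field of characteristic zero, and let $N_k$ be the sum of the $k$th powers of its roots. The rank of the \emph{Hermite matrix} $(N_{i+j})_{0\le i,j<\deg r}$ is the number of distinct roots of $r$. If $r\in\R[t]$, its signature is the number of distinct real roots.

\item[(I)] \emph{Hilbert's irreducibility theorem} \cite[Chapter 9]{lang}. Let a separable polynomial with coefficients in $\Q(c_1,\dots,c_N)$ be given. The points of $\Q^N$ at which it specializes to a separable polynomial with the same Galois group are dense in $\R^N$.

\item[(S)] \emph{Sampling} \cite[Chapters 12 and 13]{bpr}. Let $P\in\Z[x_1,\dots,x_n]$ have degree at most $e$, with $e\ge2$, and coefficients of bit size at most $B$. In $(Be^n)^{O(1)}$ bit operations one can deterministically compute a finite set meeting every connected component of $V_\R(P)$. Each point is given by rational functions over $\Q$, evaluated at a root of a polynomial in $\Q[t]$.
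\end{itemize}

\section{A Single Squared Slack Variable for Finite Sets}\label{sec:slack}

In this section $S$ is a finite subset of $(\Kb\cap\R)^n$. A class $O\subseteq\widehat S$ is called \emph{pure} if $O\cap\R^n\subseteq S$, and \emph{mixed} otherwise. We remove the unwanted real points of the mixed classes by taking one square root. Selecting orderings of a field by adjoining the square root of an element with prescribed signs is a classical device; see \cite{elw}. The next lemma provides the form that we need.

\begin{lemma}\label{lm:theta}
There is $\theta\in\Q[x]$ such that
\begin{itemize}
\item[\rm a)] $\theta$ has no zero on $\widehat S$, is positive on $S$, and is negative on $(\widehat S\cap\R^n)\setminus S$;
\item[\rm b)] $\theta$ is injective on $\widehat S$;
\item[\rm c)] $\theta(\alpha)^2\ne\theta(\beta)$ for all $\alpha,\beta\in\widehat S$.
\end{itemize}
\end{lemma}

\begin{proof}
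As in \cite{rouillier}, choose an integer $s\ge0$ for which $u=x_1+sx_2+\dots+s^{n-1}x_n$ is injective on $\widehat S$. Each pair of points excludes at most $n-1$ values of $s$. Since $\widehat S$ is stable under complex conjugation, a point $\alpha\in\widehat S$ is real if and only if $u(\alpha)$ is real.

List the real values of $u$ on $\widehat S$ in increasing order. Whenever exactly one of two consecutive values comes from $S$, pick a rational number $r_j$ strictly between them. Put $g(t)=\pm\prod_j(t-r_j)$. For the appropriate sign, $g(u)$ satisfies a). Hence so does
\begin{equation}\label{eq:theta}
\theta=b\,(u+a)\,g(u)
\end{equation}
for all integers $a>\max_{\widehat S}|u|$ and $b\ge1$.

Suppose that $\theta(\alpha)=\theta(\beta)$ for two different values of $a$. Subtracting gives $g(u(\alpha))=g(u(\beta))\neq0$. It follows that $u(\alpha)=u(\beta)$, so $\alpha=\beta$. Thus each pair of distinct points excludes at most one $a$, and b) can be arranged. Once $a$ is fixed, each ordered pair $(\alpha,\beta)$ violates c) for at most one $b\ge1$.
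\end{proof}

\begin{theorem}\label{thm:exact}
The set $S$ has a univariate representation over $K$, and
\begin{equation}\label{eq:exact}
\mu_K(S)=\sum_{O\ \mathrm{pure}}\#O+2\sum_{O\ \mathrm{mixed}}\#O .
\end{equation}
A representation of this degree can be chosen so that $w$ is squarefree, $v$ maps the positive roots of $w$ bijectively onto $S$, and each point of $S$ comes from at most two real roots.
\end{theorem}

\begin{proof}
Take $\theta$ from Lemma~\ref{lm:theta} and set
\[
T_1=\{\theta(\alpha):\alpha\text{ in a pure class}\},\qquad
T_2=\{\tau\in\C:\tau^2=\theta(\alpha),\ \alpha\text{ in a mixed class}\}.
\]
These sets are disjoint by c). By a) and b), the cardinality of $T=T_1\cup T_2$ is the right-hand side of \eqref{eq:exact}, and each $\tau\in T$ determines the point $\alpha=:\phi(\tau)$ from which it arises. The set $T\subset\Kb$ is stable under $\G$, and $\phi$ commutes with $\G$.

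Let $w=\prod_{\tau\in T}(t-\tau)$, and let $v$ be the unique interpolant of $\phi$ on $T$ of degree less than $\#T$. Both are fixed by $\G$, so their coefficients lie in $K$.

If $\tau\in T$ is real, then $\alpha=v(\tau)$ is real. For $\tau\in T_1$ we get $\alpha\in S$ because its class is pure. For $\tau\in T_2$ we have $\theta(\alpha)=\tau^2>0$, and again $\alpha\in S$. Conversely, let $\alpha\in S$, so that $\theta(\alpha)>0$. Then $\phi^{-1}(\alpha)$ is either $\{\theta(\alpha)\}$ or $\{\pm\sqrt{\theta(\alpha)}\}$. This proves the upper bound and the last assertion.

Now let $[w,v_1,\dots,v_n]$ be any representation of $S$ over $K$, and let $O\subseteq\widehat S$ be a class. For $\alpha\in O$ put $T_\alpha=\{\tau\in\C:w(\tau)=0,\ v(\tau)=\alpha\}$. The group $\G$ permutes these sets transitively, so they have a common cardinality $e$. Since $O$ meets $S$, we have $e\ge1$. If $O$ is mixed, it contains a real point $\beta\notin S$. The set $T_\beta$ is stable under complex conjugation and has no real element, so $e$ is even. The sets $T_\alpha$, $\alpha\in\widehat S$, are pairwise disjoint, and the lower bound follows.
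\end{proof}

The origin is a class by itself, which is pure if it belongs to $S$. Therefore
\begin{equation}\label{eq:count}
\mu_K(S)\le 1+2\,\#\big(\widehat S\setminus\{0\}\big).
\end{equation}

\begin{example}
Let $n=1$ and $f=2-x^2$, so that $\Sol(f)=\{0,\sqrt2\}$. Over $\Q$, the class $\{0\}$ is pure and $\{\pm\sqrt2\}$ is mixed. Hence $\mu_\Q(f)=5$. This degree is attained by
\[
w=(t-1)(t^4-2t^2-1),\qquad v=t^2-1,
\]
for which the real roots are $1$ and $\pm\sqrt{1+\sqrt2}$.
\end{example}

\section{Univariate Representations for Arbitrary PCPs}\label{sec:main}

By \eqref{eq:count}, we need to count the conjugates of the solutions. When $f$ is not $\D_0$, even an isolated solution may lie on a positive-dimensional component of $V_\C(\I[f])$, so B\'ezout's inequality does not apply directly.

\subsection{A Bound on the Conjugates of Local Minimizers}

The next lemma uses limits of critical points along a polar curve, a technique from \cite{rrs,safey}. Its bound is the number in Milnor's estimate \cite{milnor}. A related bound for the algebraic degree of a single minimum is due to Jeronimo, Perrucci and Tsigaridas \cite{jpt}; here we must count the conjugates of all minimizers together.

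\begin{lemma}\label{lm:polar}
Let $k\ge1$, and let $g=(g_1,\dots,g_m)$ be polynomials in $K[y_1,\dots,y_k]$ of degree at most $d$. For every $\lambda\in\Q^k$ outside a proper algebraic subset of $\C^k$, the strict local minimizers of $\langle\lambda\mid y\rangle$ on $V_\R(g)$ lie in a union of classes with at most $d(2d-1)^{k-1}$ points in total.
\end{lemma}

\begin{proof}
Let $\Phi=g_1^2+\dots+g_m^2$ and $U=\{y\in\C^k:\nabla\Phi(y)\neq0\}$. Note that $U$ is disjoint from $V_\C(g)$. Let $\Gamma^\circ$ be the fiber over $[\lambda]$ of the morphism $U\to\mathbb{P}^{k-1}$, $y\mapsto[\nabla\Phi(y)]$. For $\lambda$ outside a proper algebraic subset, $\lambda_1\ne0$ and, by the theorem on the dimension of fibers, $\Gamma^\circ$ is empty or of pure dimension one.

The set $\Gamma^\circ$ is the intersection of $U$ with the zero set of
\[
\lambda_1\partial_i\Phi-\lambda_i\partial_1\Phi,\qquad i=2,\dots,k.
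\]
Its Zariski closure $\Gamma$ is therefore a union of irreducible components of this zero set, and $\deg\Gamma\le(2d-1)^{k-1}$ by (B). Moreover, $\Gamma$ is defined over $K$, since it is given by the saturation of one ideal of $K[y]$ by another. Every component of $\Gamma$ meets $U$, so some $g_j$ does not vanish identically on it. Applying (B) to each component, we find that $\Gamma\cap V_\C(g)$ has at most $d(2d-1)^{k-1}$ points. It is thus a union of classes.

It remains to show that every strict local minimizer $\alpha$ belongs to $\Gamma$. Choose a closed ball $\mathbb B$ centered at $\alpha$ such that $\alpha$ is the only minimizer on $V_\R(g)\cap\mathbb B$. For $M=1,2,\dots$, let $y^M$ minimize $\langle\lambda\mid y\rangle+M\Phi(y)$ on $\mathbb B$. Then
\[
\langle\lambda\mid y^M\rangle+M\Phi(y^M)\le\langle\lambda\mid\alpha\rangle .
\]
Every accumulation point $y$ of this sequence satisfies $\Phi(y)=0$ and $\langle\lambda\mid y\rangle\le\langle\lambda\mid\alpha\rangle$. Hence $y^M\to\alpha$. For large $M$ the point $y^M$ is interior to $\mathbb B$, so $\nabla\Phi(y^M)=-\lambda/M$. Thus $y^M\in\Gamma^\circ$, and $\alpha\in\Gamma$.
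\end{proof}

\subsection{Existence and Degree of the Representations}

\begin{theorem}\label{thm:main}
Let $K$ be a subfield of $\R$ and let $f\in K[x]^n$ have degree at most $d$.
\begin{itemize}
\item[\rm a)] There is a set $S$, consisting of exactly one point from each connected component of $\Sol(f)$, that has a univariate representation over $K$ of degree at most $\Delta(n,d)<2^n(d+1)^n$. In particular, $\Sol(f)$ has a univariate representation over $K$ if and only if it is finite. In that case $\mu_K(f)$ is given by \eqref{eq:exact} and is at most $\Delta(n,d)$.
\item[\rm b)] If $f$ is $\D_0$ and $\deg f_i\le d_i$, where $1\le d_i\le d$, then
\[
\mu_K(f)\ \le\ 2\,\#V_\C(\I[f])-1\ \le\ 2\prod_{i=1}^n(d_i+1)-1\ \le\ 2(d+1)^n-1 .
\]
\item[\rm c)] For all $d_1,\dots,d_n\ge2$, there is a $\D_0$ mapping $f\in\Z[x]^n$ with $\deg f_i=d_i$ and $\mu_\Q(f)=2\prod_{i}(d_i+1)-1$.
\end{itemize}
\end{theorem}

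\begin{proof}
a) Let $C$ be one of the finitely many connected components of $\Sol(f)$. It is a closed semi-algebraic subset of $\R^n_+$. For $\lambda$ with positive coordinates, the minimum of $\langle\lambda\mid x\rangle$ over $C$ is therefore attained. This minimum is a finite concave function of $\lambda$, so it is differentiable almost everywhere. Every minimizer is a supergradient, so the minimizer is unique at each point of differentiability. The set of positive $\lambda$ with several minimizers is thus semi-algebraic of measure zero, and it lies in a proper algebraic subset.

For $\emptyset\ne\ell\subseteq J\subseteq[n]$, let $g^{\ell,J}$ be the list of the restrictions of $f_j$, $j\in J$, to the subspace $\R^\ell=\{x:x_i=0\text{ for }i\notin\ell\}$. Choose a positive $\lambda\in\Q^n$ that has a unique minimizer $\alpha_C$ on every component $C$, and such that Lemma~\ref{lm:polar} applies to every $g^{\ell,J}$ with the vector $(\lambda_i)_{i\in\ell}$. This excludes only finitely many proper algebraic subsets. Let $S$ be the set of the points $\alpha_C$.

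Suppose that $\alpha=\alpha_C\ne0$. Let $\ell$ be its support and let $J=\{j:f_j(\alpha)=0\}$. Complementarity gives $\ell\subseteq J$. A point $x\in V_\R(g^{\ell,J})\subseteq\R^\ell$ close to $\alpha$ has $x_i>0$ for $i\in\ell$ and $f_j(x)>0$ for $j\notin J$, so it is a solution. It lies in $C$, because $C$ is open in $\Sol(f)$. Consequently, $\alpha$ is a strict local minimizer on $V_\R(g^{\ell,J})$.

There are $\binom nk2^{n-k}$ pairs $(\ell,J)$ with $\#\ell=k$. By Lemma~\ref{lm:polar}, $S\subset\Kb^n$ and
\begin{equation}\label{eq:conj}
\#\big(\widehat S\setminus\{0\}\big)\le\sum_{k=1}^n\binom nk2^{n-k}d(2d-1)^{k-1}
=\frac{d}{2d-1}\big((2d+1)^n-2^n\big).
\end{equation}
Now \eqref{eq:count} gives $\mu_K(S)\le\Delta(n,d)$. Furthermore,
\[
\Delta(n,d)=1+2d\sum_{j=0}^{n-1}(2d+1)^j2^{n-1-j}
<2^n+2d\sum_{j=0}^{n-1}(2d+2)^j2^{n-1-j}=(2d+2)^n .
\]
If $\Sol(f)$ is finite, it equals $S$. If it is infinite, it has no representation.

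\smallskip
b) The finite set $V_\C(\I[f])$ is a union of classes, and it contains $\Sol(f)$ and the origin. The first inequality follows from \eqref{eq:count}, and the second from (B).

\smallskip
c) Define
\[
p_i(t)=\pi_i(1-2t^2)-t^{d_i},\qquad f_i(x)=p_i(x_i),
\]
where the primes $\pi_1,\dots,\pi_n$ are chosen successively so that $\pi_i$ is unramified in the splitting field $E_{i-1}$ of $p_1\cdots p_{i-1}$, with $E_0=\Q$. Eisenstein's criterion at a prime ideal above $\pi_i$ shows that $p_i$ is irreducible over $E_{i-1}$.

For $\ell\subseteq[n]$, let $O_\ell$ consist of the points $\alpha$ with $p_i(\alpha_i)=0$ for $i\in\ell$ and $\alpha_i=0$ for $i\notin\ell$. These sets partition $V_\C(\I[f])$, so $f$ is $\D_0$. By the irreducibility just shown, every $\alpha\in O_\ell$ has $[\Q(\alpha):\Q]=\prod_{i\in\ell}d_i=\#O_\ell$. Hence $O_\ell$ is a single class.

Since $p_i(0)>0$ and $p_i(\pm1)\le1-\pi_i<0$, each $p_i$ has a positive root and a negative root. Choosing positive roots gives a solution in $O_\ell$. If $\ell\neq\emptyset$, choosing negative roots gives a real point of $O_\ell$ that is not a solution. So every $O_\ell$ with $\ell\ne\emptyset$ is mixed, and \eqref{eq:exact} yields
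\[
\mu_\Q(f)=1+2\sum_{\ell\ne\emptyset}\prod_{i\in\ell}d_i=2\prod_{i=1}^n(d_i+1)-1.\qedhere
\]
\end{proof}

\begin{example}
For $f=(2-x_1^2,\,3-x_2^2,\,5-x_3^2)$, the eight solutions lie in classes of sizes $1,2,2,2,4,4,4,8$, and all but the first are mixed. Hence $\mu_\Q(f)=53$. The construction of \cite{hist} has degree $216$ on this problem.
\end{example}

\begin{remark}
The restriction $d_i\ge2$ in c) cannot be dropped. If $d=1$, then $\Sol(f)$ is a union of $2^n$ polyhedra defined over $K$. When it is finite, each nonempty polyhedron is a point of $K^n$, and so $\mu_K(f)=\#\Sol(f)\le2^n$. Equality holds for $f_i=1-x_i$.
\end{remark}

The next result shows that the bound in b) does not extend to all finite solution sets. We prove it in the appendix.

\begin{proposition}\label{prop:gap}
Let $d\ge2$ and $\rho_d=\frac12\big(d+\sqrt{3d^2-2d}\big)$. For every $n$ there is $f\in\Q[x]^n$ of degree at most $d$ such that $\Sol(f)$ is finite and $\mu_\Q(f)\ge\rho_d^{\,n}/(n+2)$. For $d\ge4$ one has $\rho_d>d+1$.
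\end{proposition}

\subsection{Least-norm Solutions and Sparse Solutions}

In \cite{hist}, least-norm and sparse solutions are described by adding a minimization or further conditions on the roots of $w$. These additions can be avoided.

\begin{corollary}
Let $f\in K[x]^n$ have degree at most $d$ and a finite solution set. Every subset of $\Sol(f)$ has a univariate representation over $K$ of degree at most $\Delta(n,d)$, and of degree at most $2(d+1)^n-1$ if $f$ is $\D_0$. This applies in particular to the solutions of least norm, for any norm, and to the solutions with the fewest nonzero coordinates.
\end{corollary}

\begin{proof}
Both bounds of Theorem~\ref{thm:main} were obtained by estimating the right-hand side of \eqref{eq:count}, which does not increase when $S$ is replaced by a subset.
\end{proof}

\section{An Algorithm Computing Representations of Least Degree}\label{sec:alg}

In this section $K=\Q$. A class is stored as a \emph{pair} $(q,y)$, where $q\in\Q[t]$ is monic and irreducible and $y\in(\Q[t]/\langle q\rangle)^n$. The class is the image under $y$ of the roots of $q$.

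Suppose that $\varphi\in\Q[x]$ is injective on this class. For a point $\alpha$ of the class, $\varphi(\alpha)$ then has as many conjugates as $\alpha$, so it generates $\Q(\alpha)$. Linear algebra in $\Q[t]/\langle q\rangle$ gives the minimal polynomial of $\varphi(y)$ and expresses each $y_i$ as a polynomial in $\varphi(y)$. The result is a new pair, which depends only on the class and on $\varphi$. We call this step \emph{reparametrizing by $\varphi$}.

\begin{algorithm}[ht]
\caption{A univariate representation of $\Sol(f)$ of least degree}\label{alg}
\smallskip
\textbf{Input:} $f\in\Z[x]^n$ with $\Sol(f)$ finite

\textbf{Output:} a representation $[w,v_1,\dots,v_n]$ of $\Sol(f)$ over $\Q$ with $\deg w=\mu_\Q(f)$
\begin{itemize}
\item[1:] For all $\ell\subseteq J\subseteq[n]$, apply (S) to $P_{\ell,J}=\sum_{i\notin\ell}x_i^2+\sum_{j\in J}f_j^2$. By factoring and inverting denominators, store the classes of the sample points as pairs. Let $V$ be the union of these classes.
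\item[2:] Find the least integer $s\ge0$ for which $u=\sum_i s^{i-1}x_i$ is injective on $V$. Reparametrize all pairs by $u$ and delete repetitions.
\item[3:] For each pair $(q,y)$ and each real root $\tau$ of $q$, find the signs of all $y_i(\tau)$ and $f_i(y(\tau))$. Discard the classes without a solution, and mark the others as pure or mixed.
\item[4:] For $S=\Sol(f)$, compute $g$ as in Lemma~\ref{lm:theta} and find $a$, $b$ by successive trials. Define $\theta$ by \eqref{eq:theta}.
\item[5:] Reparametrize the remaining pairs by $\theta$. For each mixed class, replace $(q(t),y(t))$ by $(q(t^2),y(t^2))$.
\item[6:] Return the product $w$ of all the $q$, together with the solution $v$ of the congruences $v\equiv y \pmod q$ that has degree less than $\deg w$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $f\in\Z[x]^n$ have degree at most $d$, coefficients of bit size at most $B$, and a finite solution set. Algorithm~\ref{alg} returns a representation of $\Sol(f)$ of degree $\mu_\Q(f)$, with the properties listed in Theorem~\ref{thm:exact}. It is deterministic and uses $\big(B(d+1)^n\big)^{O(1)}$ bit operations.
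\end{theorem}

\begin{proof}
Let $\alpha$ be a solution with support $\ell$, and let $J=\{j:f_j(\alpha)=0\}$. As in the proof of Theorem~\ref{thm:main}, the points of $V_\R(P_{\ell,J})$ near $\alpha$ are solutions. Since $\Sol(f)$ is finite, $\{\alpha\}$ is a connected component of $V_\R(P_{\ell,J})$, so $\alpha\in V$. After Line 3, the pairs therefore describe the classes meeting $\Sol(f)$, each exactly once. After Line 5, the root sets of the polynomials $q$ partition the set $T$ in the proof of Theorem~\ref{thm:exact}, and the mappings $y$ agree with $\phi$. Hence Line 6 returns the representation constructed there.

Call a quantity \emph{small} if it is bounded by $(B(d+1)^n)^{O(1)}$. Line 1 makes $3^n$ calls to (S) in degree $2d$. Both $3^n$ and $(2d)^n$ are at most $(d+1)^{2n}$, so the cost of these calls and $\#V$ are small.

All other operations are of the following kinds: factoring in $\Q[t]$ \cite{lll}; univariate polynomial arithmetic and linear algebra over $\Q$; root isolation, sign evaluation at a real root, and comparison of two algebraic numbers \cite{bpr}. Each takes polynomial time. The searches for $s$, $a$ and $b$ need at most $n(\#V)^2+1$ trials each, where the search for $a$ starts above a Cauchy bound for the roots of the polynomials $q$. Each trial is a small number of equality tests between two algebraic numbers of small degree and bit size. The roots $r_j$ of $g$ are read off from isolating intervals for the product of the $q$, so they have small bit size. The polynomial $\theta$ is kept as a univariate polynomial in $u$. Thus each of the six lines takes small time on input of small size.
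\end{proof}

\begin{remark}
In \cite[Section 6]{hist}, a solution can come from as many as $2^n$ real roots, and nearby numerical points are merged using a tolerance. With Algorithm~\ref{alg}, the positive roots of $w$ list every solution exactly once, so no merging is needed.
\end{remark}

\section{Lower Bounds for Rational Formulas}\label{sec:uniform}

Algorithm~\ref{alg} places rational numbers between real roots, so its number of arithmetic operations depends on $B$. We show that some step of this kind is unavoidable.

Let $f_c$ be the mapping of degree at most $d$ with coefficient vector $c\in\R^N$, where $N=n\binom{n+d}{d}$, and let $F=\R(c)$ be the field of rational functions in $c$. A \emph{formula} is a list $[w,v_1,\dots,v_n]$ in $F[t]$ with $w$ monic. Its degree is $\deg_t w$. It is \emph{valid at} $c\in\R^N$ if its coefficients are defined at $c$ and
\[
\Sol(f_c)=\{v(c,t):w(c,t)=0,\ t\in\R\}.
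\]

\begin{theorem}\label{thm:uniform}
Let $\Omega$ be a dense subset of $\R^N$, for instance the set of rational $c$ for which $f_c$ is $\D_0$.
\begin{itemize}
\item[\rm a)] A formula that is valid at every point of $\Omega$ has degree at least $2^n(d+1)^n$.
\item[\rm b)] Let $d\ge2$. If a finite collection of formulas contains, for each $c\in\Omega$, one that is valid at $c$, then it contains a formula of degree at least $(2d+1)^n$.
\end{itemize}
\end{theorem}

The proof uses two lemmas. For $\ell\subseteq[n]$, put
\[
X_\ell=\{(c,x)\in\R^N\times\R^n : f_{c,i}(x)=0\text{ for }i\in\ell,\ \ x_j=0\text{ for }j\notin\ell\}.
\]
Let $c'$ be the vector of nonconstant coefficients. Put $s_i=x_i$ for $i\in\ell$ and $s_j=f_{c,j}(x)$ for $j\notin\ell$. Solving for the constant coefficients shows that $(c',s)$ is a polynomial isomorphism from $X_\ell$ onto $\R^N$. A point of $X_\ell$ satisfies $x\in\Sol(f_c)$ exactly when $s\ge0$. For a given formula, define
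\[
\nu(c,x)=\#\{t\in\R:w(c,t)=0,\ v(c,t)=x\}.
\]

\begin{lemma}\label{lm:hermite}
For every formula there are integers $e_\ell\ge0$ and nonzero polynomial functions $h_{\ell,0},\dots,h_{\ell,e_\ell}$ on $X_\ell$, for $\ell\subseteq[n]$, such that
\begin{equation}\label{eq:degsum}
\deg_t w\ge\sum_{\ell\subseteq[n]}e_\ell\,d^{\#\ell}
\end{equation}
and, at every point of $X_\ell$ where $h_{\ell,0}\ne0$, the formula is defined and
\begin{equation}\label{eq:nu}
\nu=\sum_{k=1}^{e_\ell}\sign h_{\ell,k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\R(c',s)$ be the function field of $X_\ell$, and let $\xi\in L^n$ be the vector of the coordinate functions $x_i$. For general $c$, the equations of $X_\ell$ have $d^{\#\ell}$ complex solutions by (B). Hence $L=F(\xi)$ is an extension of $F$ of degree $d^{\#\ell}$. In an algebraic closure of $F$, the point $\xi$ thus has $d^{\#\ell}$ conjugates, all with support $\ell$.

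Let $r\in L[t]$ be the monic greatest common divisor of $w,v_1-\xi_1,\dots,v_n-\xi_n$, and let $e_\ell$ be its number of distinct roots. Each conjugate of $\xi$ is the image under $v$ of exactly $e_\ell$ roots of $w$. Different supports give different points, and \eqref{eq:degsum} follows.

By (H), the Hermite matrix of $r$ is congruent over $L$ to a diagonal matrix with $e_\ell$ nonzero entries $h_{\ell,1},\dots,h_{\ell,e_\ell}$. After multiplying by squares, we may assume that they are polynomials. This congruence, the divisibility of $w$ and $v_i-\xi_i$ by $r$, and a B\'ezout identity for $r$ involve finitely many elements of $L$. Let $h_{\ell,0}$ be the product of their denominators and of the numerator of the determinant of the congruence matrix. Where $h_{\ell,0}\ne0$, all these relations specialize. There $r$ is the greatest common divisor of the specialized polynomials, and (H) gives \eqref{eq:nu}.
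\end{proof}

The second lemma is an elementary form of the classical congruence for signatures over a fan of orderings \cite{bb}. For $\sigma\in\{\pm1\}^n$, write $\sigma s=(\sigma_1s_1,\dots,\sigma_ns_n)$.

\begin{lemma}\label{lm:fan}
Let $\mathcal H$ be a finite set of nonzero real polynomials in the variables $y=(y_1,\dots,y_m)$ and $s=(s_1,\dots,s_n)$. There is a real point $(y,s)$, with all $s_i>0$, such that every $H\in\mathcal H$ is nonzero at all the points $(y,\sigma s)$, and
\[
\sum_{\sigma\in\Sigma}\sign H(y,\sigma s)\in\{0,\pm\#\Sigma\}
\]
for every subgroup $\Sigma$ of $\{\pm1\}^n$.
\end{lemma}

\begin{proof}
Fix $y$ so that no $H(y,\cdot)$ is the zero polynomial. Let the integer $M$ exceed all the degrees, and put $s_i=\delta^{M^i}$. Distinct monomials of $H(y,\cdot)$ then have distinct orders in $\delta$. For small $\delta>0$, one term dominates the others, so $\sigma\mapsto\sign H(y,\sigma s)$ is, up to sign, a character of $\{\pm1\}^n$. The sum of a character over $\Sigma$ is $0$ or $\#\Sigma$.
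\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The set where a formula is valid is semi-algebraic. Since $\Omega$ is dense, in both cases there is a nonzero polynomial $D(c)$ such that one of the given formulas is valid whenever $D(c)\neq0$. Apply Lemma~\ref{lm:hermite} to each formula, and multiply every $h_{\ell,0}$ by $D$. The product is a nonzero function on $X_\ell$, because $F\subseteq L$.

\smallskip
a) Fix $\ell$ and apply Lemma~\ref{lm:fan} to $h_{\ell,0},\dots,h_{\ell,e_\ell}$ in the coordinates $(c',s)$. By \eqref{eq:nu}, the sum of $\nu$ over the $2^n$ points $(c',\sigma s)$ is divisible by $2^n$. The formula is valid at all the corresponding coefficient vectors, and only $\sigma=(1,\dots,1)$ gives a solution. So exactly one term of the sum is nonzero. That term is at least $2^n$ and, by \eqref{eq:nu}, at most $e_\ell$. Now \eqref{eq:degsum} gives $\deg_t w\ge2^n(d+1)^n$.

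\smallskip
b) We adapt the argument so that all the points lie over the same $c$. For $y\in\R^N$, $s\in(\R\setminus\{0\})^n$ and $\eta\in\R$, let $c(y,s,\eta)$ be the coefficient vector of the mapping with components
\[
s_i^2-x_i^2+\eta f_{y,i}(x),\qquad i\in[n].
\]
At $\eta=0$, the equations of $X_\ell$ have the nondegenerate solution given by $x_i=s_i$ for $i\in\ell$ and $x_j=0$ otherwise. By the implicit function theorem, it extends to an analytic solution $x^\ell(y,s,\eta)$ for small $\eta$. The Taylor coefficients in $\eta$ are found recursively, dividing only by the numbers $2s_i$, so they lie in $\R[y,s_1^{\pm1},\dots,s_n^{\pm1}]$.

Let $h$ be a nonzero polynomial function on $X_\ell$. We claim that the expansion of $h\big(c(y,s,\eta),x^\ell(y,s,\eta)\big)$ in powers of $\eta$ is not zero. Otherwise this function would vanish near a point with $\eta=0$. For fixed $s$ and small $\eta\ne0$, the vector $c(y,s,\eta)$ fills an open subset of $\R^N$ as $y$ varies. This open set would lie in the projection of the zero set of $h$, which has dimension less than $N$. The claim follows. Let $H(y,s)$ be the first nonzero coefficient, multiplied by an even power of $s_1\cdots s_n$ to make it a polynomial.

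Apply Lemma~\ref{lm:fan} to the polynomials $H$ obtained from all the $h_{\ell,k}$ of all the formulas, and let $(y,s)$ be the resulting point. The vector $c=c(y,\sigma s,\eta)$ does not depend on $\sigma$. Write $x^{\ell,\sigma}=x^\ell(y,\sigma s,\eta)$. Fix $\eta>0$ so small that, for all $\ell$ and $\sigma$:
\begin{itemize}
\item each $h_{\ell,k}(c,x^{\ell,\sigma})$ has the sign of the corresponding $H(y,\sigma s)$;
\item $x^{\ell,\sigma}_i$ has sign $\sigma_i$ for $i\in\ell$, and $f_{c,j}(x^{\ell,\sigma})>0$ for $j\notin\ell$.
\end{itemize}
In particular $D(c)\ne0$, so one of the formulas is valid at $c$. We work with that formula.

Let $\Sigma_\ell$ be the group of all $\sigma$ with $\sigma_j=1$ for $j\notin\ell$. By \eqref{eq:nu}, the sum of $\nu(c,x^{\ell,\sigma})$ over $\Sigma_\ell$ is divisible by $2^{\#\ell}$. Among these points, exactly the one with $\sigma=(1,\dots,1)$ is a solution. As in a), it follows that $e_\ell\ge2^{\#\ell}$ for every $\ell$. Hence $\deg_t w\ge\sum_\ell(2d)^{\#\ell}=(2d+1)^n$.
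\end{proof}

\begin{remark}
The bound in a) is attained by carrying out the construction of \cite{hist} over the field $F$; the finitely many ideal memberships behind it specialize outside a proper algebraic subset of $\R^N$. Part b) applies to any algorithm that uses only arithmetic operations and comparisons on $c$, with a number of steps bounded in terms of $n$ and $d$, since each of its finitely many branches yields a formula. For $n,d\ge2$, no such algorithm can guarantee the degree $2(d+1)^n-1$.
\end{remark}

\section*{Conclusions}

Over the field of coefficients, the worst-case degree of a univariate representation for $\D_0$ problems of degree $d\ge2$ is exactly $2(d+1)^n-1$. Without the $\D_0$ hypothesis, degree $\Delta(n,d)$ suffices to represent a finite solution set, or one point from each component of an infinite one. For finite solution sets, a representation of least degree is computable in singly exponential time. We have not determined the exact exponential rate in $n$ of the worst-case degree for finite solution sets. Our results place it between $\max\{d+1,\rho_d\}$ and $2d+1$.

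\section*{Appendix: Proof of Proposition~\ref{prop:gap}}

We use products of conjugate linear forms, in which two complex conjugate factors impose two real conditions. This idea is taken from Scheiderer \cite{scheiderer}, who used a single such product in his work on rational sums of squares. We combine several products that are themselves conjugate.

\begin{proof}
Fix $0\le b\le n/2$ and put $m=n-b$. We construct a problem with a finite solution set and with a solution whose class over $\Q$ has
\[
N_b=\binom{n-b}{b}\binom d2^{b}d^{\,n-2b}
\]
elements.

\smallskip
\emph{Step 1: the Galois group.} Consider
\[
r(u)=u^m+\sum_{e=0}^{m-1}r_eu^e,\qquad p(u,t)=t^d+\sum_{e=0}^{m-1}\sum_{k=0}^{d-1}c_{ek}u^et^k .
\]
Let $u_1,\dots,u_m$ be the roots of $r$. Let $\zeta_{i1},\dots,\zeta_{id}$ be the roots of $p(u_i,t)$, which we call the $i$th \emph{block}. Let $W$ be the wreath product that permutes the $u_i$ together with their blocks, and permutes each block arbitrarily.

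First let the $m+md$ coefficients be indeterminates. By Vieta's formulas and Lagrange interpolation, they are $W$-invariant rational functions of the $m+md$ elements $u_i,\zeta_{ij}$. These elements are therefore algebraically independent, and the field they generate has Galois group $W$ over the field of coefficients.

There is a nonempty open set of real coefficients on which the $u_i$ are real and distinct, the $\zeta_{ij}$ are pairwise distinct, and, after renumbering,
\[
\zeta_{i2}=\overline{\zeta_{i1}}\quad(i\le b),\qquad \zeta_{i1}\in\R\quad(i>b).
\]
By (I), we can fix rational coefficients in this set for which the Galois group over $\Q$ is still $W$.

\smallskip
\emph{Step 2: an isolated real zero.} For $y\in\C^n$, put $P_y(t)=t^n+y_1t^{n-1}+\dots+y_n$ and
\[
R_i(y)=\prod_{j=1}^dP_y(\zeta_{ij}),\qquad g_e(y)=\sum_{i=1}^mu_i^{e-1}R_i(y),\qquad i,e\in[m].
\]
The $g_e$ are $W$-invariant, so they lie in $\Q[y]$, and their degrees are at most $d$. The Vandermonde matrix of the $u_i$ is invertible. Hence $g(y)=0$ if and only if $P_y$ has a root in every block.

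The set $Z=\{\zeta_{i1}:i\le m\}\cup\{\zeta_{i2}:i\le b\}$ has $n$ elements and is stable under complex conjugation. Define $y^*\in\R^n$ by $P_{y^*}=\prod_{\zeta\in Z}(t-\zeta)$, so that $g(y^*)=0$. Let $y$ be a real zero of $g$ close to $y^*$. Then $P_y(\zeta_{ij})\ne0$ for $\zeta_{ij}\notin Z$, so $P_y$ vanishes at an element of $Z$ in every block. Since $P_y$ is real, it vanishes on all of $Z$, and $y=y^*$. Thus $y^*$ is isolated in $V_\R(g)$.

The conjugates of $y^*$ correspond to the images of $Z$ under $W$. These are the sets with two elements in each of $b$ blocks and one element in each of the other $m-b$ blocks. There are $N_b$ of them.

\smallskip
\emph{Step 3: the complementarity problem.} Choose a closed simplex with vertices $a^0,\dots,a^n\in\Q^n$ that has $y^*$ in its interior and contains no other point of $V_\R(g)$. The mapping
\[
\psi(x)=\frac{a^0+x_1a^1+\dots+x_na^n}{1+x_1+\dots+x_n}
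\]
is birational over $\Q$. It sends $\R^n_+$ injectively into the simplex, and the open orthant onto its interior. Put $h(x)=(1+x_1+\dots+x_n)^d\,g(\psi(x))$. Then $h\in\Q[x]^m$ has degree at most $d$, and its only zero in $\R^n_+$ is $\alpha=\psi^{-1}(y^*)$. The class of $\alpha$ has $N_b$ elements.

For $\emptyset\ne\ell\subseteq[n]$, let $U_\ell$ be the set of points of $\R^n_+\setminus\{\alpha\}$ with support $\ell$, and let
\[
Y_\ell=\{(A,x)\in\R^{n\times m}\times U_\ell:(Ah(x))_i=0\text{ for }i\in\ell\}.
\]
Since $h(x)\ne0$ on $U_\ell$, the fiber of $Y_\ell$ over $x$ is a linear space of dimension $nm-\#\ell$. As $\dim U_\ell=\#\ell$, we get $\dim Y_\ell=nm$. The matrices $A$ over which $Y_\ell$ has an infinite fiber therefore form a semi-algebraic set of dimension less than $nm$. Choose a rational $A$ outside all these sets and put $f=Ah$.

Every solution other than $0$ and $\alpha$ lies in the fiber of some $Y_\ell$ over $A$, so $\Sol(f)$ is finite. It contains $\alpha$, because $\alpha\ge0$ and $f(\alpha)=0$. By Theorem~\ref{thm:exact}, $\mu_\Q(f)\ge N_b$.

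\smallskip
\emph{Step 4: the choice of $b$.} By Pascal's rule, the sums $M_n=\sum_{0\le b\le n/2}N_b$ satisfy
\[
M_0=1,\qquad M_1=d,\qquad M_n=dM_{n-1}+\binom d2M_{n-2}.
\]
The number $\rho_d\le2d$ is the positive root of $\rho^2=d\rho+\binom d2$, so $M_n\ge\rho_d^{\,n}/2$ by induction. The sum has at most $(n+2)/2$ terms, and hence some $N_b$ is at least $\rho_d^{\,n}/(n+2)$. Finally, $\rho_d>d+1$ is equivalent to $\binom d2>d+1$, which holds for $d\ge4$.
\end{proof}

\end{document}
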